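\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\RR}{\mathbb R}
\newcommand{\st}{\,:\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\xlp}{\bar x}
\newcommand{\one}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}{Example}

\title{On the Relation between the Supporting Hyperplane Algorithm and
Kelley's Algorithm for Arbitrary Representations of a Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Serrano, Schwarz and Gleixner~\cite{SSG19} identified the extended supporting
hyperplane algorithm with Kelley's cutting plane algorithm for the gauge
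function of the feasible region. Their result needs constraint functions whose
gradients do not vanish on the boundary. In this paper we remove all assumptions
on the functions that represent the convex set. We replace the line search and
the gradient by a deterministic search that only tests points for feasibility.
The resulting method is exactly Kelley's algorithm for the gauge of a set within
a factor $1+\eps$ of the given one. The search finds a valid cut, supporting up
to a factor $1-\eps$, with $O(n\log(\kappa/\eps))$ tests, where $\kappa$ is the
ratio of an outer to an inner radius. We show that this is optimal, even among
randomized algorithms. The best earlier bound, $O(n\log(n\kappa/\eps))$, is due
to Lee, Sidford and Vempala~\cite{LSV18}. Their method is randomized, but
tolerates less accurate tests than ours.
\end{abstract}

\section{Introduction}

Consider the mixed-integer convex program
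\begin{equation}\label{eq:micp}
  \min\{c^Tx \st x\in C\cap X\},
\end{equation}
where $C\subseteq\RR^n$ is closed and convex with $0$ in its interior, and $X$
consists of the points of a compact box whose first $p$ coordinates are
integers. The set $C$ is given as
\begin{equation}\label{eq:rep}
  C=\{x\in\RR^n \st g_j(x)\le 0,\ j\in J\}
\end{equation}
with $J$ finite. We assume nothing about the functions $g_j$ except that we can
decide whether $g_j(x)\le0$. In particular, they may be non-convex and
discontinuous.

Two classical methods solve \eqref{eq:micp} through a sequence of polyhedral
relaxations. Kelley's cutting plane algorithm (KCP)~\cite{Kelley60} linearizes a
violated convex constraint at the solution $\xlp$ of the relaxation. The
(extended) supporting hyperplane algorithm (ESH) of Veinott~\cite{Veinott67} and
Kronqvist et al.~\cite{KLW16} first moves from $\xlp$ towards $0$ until it meets
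the boundary of $C$, and linearizes an active constraint there.

Serrano, Schwarz and Gleixner~\cite[Theorem~9]{SSG19} proved that every ESH cut
is a KCP cut for the constraint $\varphi_C(x)\le1$, where
$\varphi_C(x)=\inf\{t>0\st x\in tC\}$ is the gauge of $C$. They extended this to
non-convex differentiable $g_j$ \cite[Proposition~10]{SSG19}. Both results need
\begin{equation}\label{eq:nondeg}
  \nabla g_j(x)\ne0\quad\text{whenever } x\in\partial C \text{ and } g_j(x)=0 .
\end{equation}
They also observed that \eqref{eq:nondeg} could be dropped if one had another
way to compute subgradients of $\varphi_C$ \cite[Remark~11]{SSG19}. As the next
example shows, linearizing slightly off the boundary is not such a way.

\begin{example}\label{ex:fail}
Let $g(x)=(x_2-1)\big((x_1-1)^2+(x_2-1)^2\big)$ and
\[
  C=\{x\in[-2,2]^2\st g(x)\le0\}=[-2,2]\times[-2,1].
\]
The unique minimizer of $-x_1-x_2$ over $C$ is $(2,1)$. The relaxation
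$[-2,2]^2$ gives $\xlp=(2,2)$, and the line search gives $(1,1)$. There
$\nabla g$ vanishes, so the ESH makes no progress. Linearizing $g$ at
$(1+t,1+t)$ instead gives $x_1+2x_2\le3+2t$. For every $t$ with
$0<|t|<\frac12$, this inequality cuts off the minimizer.
\end{example}

Our main contribution is a version of the equivalence that holds for every
representation \eqref{eq:rep}. Suppose that $B\subseteq C\subseteq\kappa B$,
where $B$ is the unit ball of a $q$-norm. This is only a normalization, see
Section~\ref{sec:normal}. We look for cuts of the following kind.

\begin{definition}
A vector $\alpha$ is an \emph{$\eps$-supporting cut at $\xlp$} if
$\alpha^Tx\le1$ is valid for $C$ and $\alpha^T\xlp\ge(1-\eps)\varphi_C(\xlp)$.
\end{definition}

For $\eps=0$ these are the subgradients of $\varphi_C$ at $\xlp$, that is, the
cuts of \cite{SSG19}. In Theorem~\ref{thm:cut} we compute an $\eps$-supporting
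cut deterministically with $O(n\log(\kappa/\eps))$ feasibility tests. More
precisely, the number of tests is at most proportional to the number of bits of
the cut that is found, plus the cost of one line search.
Theorem~\ref{thm:main} shows that the ESH with these cuts is, iteration by
iteration, the KCP for the gauge of a convex set $C'$ with
$C\subseteq C'\subseteq(1+\eps)C$. With decreasing $\eps$ it converges to an
optimal solution of \eqref{eq:micp} itself (Corollary~\ref{cor:conv}). Finally,
Theorem~\ref{thm:lower} gives a matching lower bound. Thus one cut costs
$\Theta(n\log(\kappa/\eps))$ tests, with or without randomization.

Two limitations should be stated. First, our cuts are exactly valid but only
approximately supporting. Theorem~\ref{thm:lower} shows that this cannot be
avoided with finitely many evaluations. Second, the tests may be inexact, but
our analysis needs their error to be at most $(\eps/\kappa)^{O(n)}$, which
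corresponds to $O(n\log(\kappa/\eps))$ bits of accuracy. The randomized method
of \cite{LSV18} only needs error $(\eps/(n\kappa))^{O(1)}$. For exact
evaluations, as in \cite{SSG19}, this makes no difference.

\paragraph{Overview of the paper.}
Section~\ref{sec:lit} discusses earlier work. In Section~\ref{sec:subgrad} we
approximate a subgradient of a convex function by comparing function values with
thresholds. Section~\ref{sec:gauge} applies this to the gauge, and
Section~\ref{sec:conv} derives the equivalence with the KCP and convergence. The
lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl}
concludes.

\paragraph{Notation and definitions.}
We fix $1\le q\le\infty$ and write $\|\cdot\|$ for the $q$-norm and
$\|\cdot\|_*$ for its dual. The unit vectors are $e_i$ and the all-ones vector
is $\one$, so that $\|\one\|\,\|\one\|_*=n$. Constants in $O(\cdot)$ are
absolute, and we have not optimized them.

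We abbreviate $\varphi=\varphi_C$. This function is sublinear and
$C=\{x\st\varphi(x)\le1\}$, see \cite{Rockafellar70}. The inclusions
$B\subseteq C\subseteq\kappa B$ give
\begin{equation}\label{eq:sandwich}
  \|x\|/\kappa\le\varphi(x)\le\|x\|,\qquad
  |\varphi(x)-\varphi(x')|\le\|x-x'\|\le\|x-x'\|_1 .
\end{equation}
The inequality $u^Tx\le1$ is valid for $C$ if and only if $u^Tx\le\varphi(x)$
for all $x$, and then $\|u\|_*\le1$. The subdifferential $\partial\varphi(z)$
consists of those $u$ that also satisfy $u^Tz=\varphi(z)$.

A \emph{test} of a point $z$ with \emph{tolerance} $\delta$ answers
``feasible'' or ``infeasible''. The first answer guarantees
$\varphi(z)\le1+\delta$, and the second guarantees $\varphi(z)\ge1-\delta$.
Checking the constraints in \eqref{eq:rep} exactly is a test for every $\delta$.

\section{Literature review}\label{sec:lit}

The class of representations that the ESH can handle has been enlarged several
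times. Veinott~\cite{Veinott67} already allows quasi-convex functions. Eronen et
al.~\cite{EKWMK17} treat locally Lipschitz constraints under generalized
convexity assumptions. Serrano et al.~\cite{SSG19} drop convexity of the
functions under \eqref{eq:nondeg}, a condition studied by
Lasserre~\cite{Lasserre10}, and their journal version~\cite{SSG20} also covers a
class of non-differentiable functions. In all these works the normal of the cut
is a nonzero gradient, or generalized gradient, of a constraint function.

A second line of work treats $C$ as a black box. Gr\"otschel, Lov\'asz and
Schrijver~\cite[Chapter~4]{GLS88}, building on work of Yudin and Nemirovskii,
reduce approximate separation to membership deterministically. Their reduction
goes through the ellipsoid method and needs a number of tests that is a
polynomial of high degree. Lee, Sidford and Vempala~\cite[Theorem~14]{LSV18}
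take finite differences at a random point. They need $O(n\log(n\kappa/\eps))$
tests, and the cut may be invalid with small probability. Van Apeldoorn et
al.~\cite{AGGW20} simplify this method and prove that $\Omega(n)$ tests are
necessary. Mhammedi~\cite{Mhammedi22} uses such a reduction for the gauge
function in online optimization. We know of no published deterministic method
with a nearly linear number of tests. Solving a whole problem is more expensive
than finding one cut: see Protasov~\cite{Protasov96} for a nearly quadratic
upper bound on the number of function values, and Kerger~\cite{Kerger26} and
Vempala~\cite{Vempala26} for nearly quadratic lower bounds for function values
and membership tests, respectively.

We borrow several ideas. Treating the coordinates one after the other on ever
smaller scales is the principle of Nesterov's lexicographic
derivative~\cite{Nesterov05}. Small second differences are used to locate
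subgradients in \cite[Lemma~10]{AGGW20}. Our doubling search is the usual one
for unbounded searching~\cite{BY76}. Kerger et al.~\cite{KMJB24} modify inexact
oracle answers so that they become exact for a nearby problem, and
Theorem~\ref{thm:main} follows this idea. The new ingredients are in
Section~\ref{sec:subgrad}. One estimate of the function value is carried through
all scales, so that each of its bits is paid for once. Moreover, the change of
scale adapts to the size of each coefficient, which becomes possible by
occasionally discarding coefficients that were found earlier.

\section{Subgradients of convex functions from comparisons}\label{sec:subgrad}

Throughout this section, $0<\theta\le1$ and $f\colon\RR^n\to\RR$ is convex with
\[
  |f(0)|\le1\quad\text{and}\quad|f(x)-f(x')|\le\|x-x'\|_1
  \quad\text{for all }x,x'.
\]
A \emph{comparison} of $f(x)$ with a number $t$, with tolerance $\zeta$, answers
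\emph{low} or \emph{high}. Low guarantees $f(x)\le t+\zeta$, and high guarantees
$f(x)\ge t-\zeta$. We say that $f(x)$ is \emph{known up to $H$} if we hold a
number $F$ with $|f(x)-F|\le H$.

\subsection{Estimating values and finding flat segments}

We begin with two elementary lemmas.

\begin{lemma}\label{lem:bisect}
If $f(x)$ is known up to $H$ and $0<\delta\le H$, then it is known up to
$\delta$ after $\lceil\log_2(2H/\delta)\rceil$ comparisons with tolerance
$\delta/2$.
\end{lemma}
\begin{proof}
Start with $[a,b]=[F-H,F+H]$. Compare $f(x)$ with the midpoint, and keep the
lower half if the answer is low and the upper half otherwise. This preserves
$a-\delta/2\le f(x)\le b+\delta/2$. At the end $b-a\le\delta$, and we take the
midpoint.
\end{proof}

For a segment $I=[x,x']$ let
$\Delta(I)=f(x)-2f\big(\tfrac{x+x'}2\big)+f(x')\ge0$. We call $I$
\emph{$E$-flat} if $\Delta(I)\le E$ and $f$ is known up to $E$ at the endpoints
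and at the midpoint of $I$.

\begin{lemma}\label{lem:halve}
Given an $E$-flat segment, $O(1)$ comparisons with tolerance $E/200$ yield an
$E/3$-flat subsegment of half the length.
\end{lemma}
\begin{proof}
Let $z_0,\dots,z_4$ be equally spaced points with $I=[z_0,z_4]$. Then
\[
  \Delta(I)=\Delta([z_0,z_2])+2\Delta([z_1,z_3])+\Delta([z_2,z_4]).
\]
So each of the three second differences on the right lies in $[0,E]$, and one of
them is at most $E/4$. Since $2f(z_1)=f(z_0)+f(z_2)-\Delta([z_0,z_2])$, the
value $f(z_1)$ is known up to $2E$, and so is $f(z_3)$. By
Lemma~\ref{lem:bisect}, $O(1)$ comparisons give all five values up to $E/100$,
and hence the three second differences up to $E/25$. The one with the smallest
estimate is at most $E/4+2E/25\le E/3$.
\end{proof}

\subsection{Determining one coefficient}

If $x\mapsto u^Tx+\gamma$ is an affine minorant of $f$, we call
\[
  D(x)=f(x)-u^Tx-\gamma\ge0
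\]
its \emph{gap}. The next lemma moves from a point $y$ to a nearby point $y'$ at
which all minorants with a small gap have almost the same $i$th coefficient. It
also bounds how much the move can change a gap.

\begin{lemma}\label{lem:round}
Let $y\in\RR^n$, $\tau>0$ and $i\in\{1,\dots,n\}$, and let $f(y)$ be known up to
$\tau/8$. We can compute an integer $L\ge1$, a point $y'$ and a number $w$ such
that the following hold with $\tau'=2^{-18L}\tau$.
\begin{enumerate}
\item[(a)] We use $O(L)$ comparisons, with tolerances at least $\tau'/16$, and
afterwards $f(y')$ is known up to $\tau'/8$. The point $y'$ and all queried
points are within distance $11\tau/\theta^2$ of $y$ in the $1$-norm.
\item[(b)] $L\le4+\log_2(1/\theta)$ and $L\le4+\log_2(1+|w|/\theta)$.
\item[(c)] The gap of every affine minorant satisfies $D(y)\le4D(y')+4^L\tau$.
\item[(d)] If an affine minorant with slope $u$ has $D(y')\le2^{-11L}\tau$, then
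$|u_i-w|\le\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The idea is to find the order of magnitude of the slope by doubling the step
length, and then its remaining bits by Lemma~\ref{lem:halve}.

Let $F$ be the estimate of $f(y)$, let $\psi(t)=f(y+te_i)-f(y)$, and let
$h_s=2^{s+1}\tau/\theta$. In stage $s=0,1,\dots$ compare $f(y+h_se_i)$ and
$f(y-h_se_i)$ with $F+4^s\tau$, with tolerance $\tau/8$. Stop at the first stage
$s$ in which both answers are low, and set $L=s+1$. At that stage,
\begin{equation}\label{eq:low}
  \psi(\pm h_s)\le(4^s+\tfrac14)\tau .
\end{equation}
If a stage $s\ge1$ is reached, one answer in stage $s-1$ was high, so
\begin{equation}\label{eq:high}
  \max\{\psi(h_{s-1}),\psi(-h_{s-1})\}
  \ge(4^{s-1}-\tfrac14)\tau\ge\tfrac3{16}4^s\tau .
\end{equation}
The left-hand side is at most $h_{s-1}=2^s\tau/\theta$. Hence every stage that
is reached has $2^s\le16/(3\theta)$. Thus the search stops, the first bound in
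(b) holds, and $h_s\le11\tau/\theta^2$. All points used below lie between
$y-h_se_i$ and $y+h_se_i$.

\emph{Case $s=0$.} Set $y'=y$ and $w=0$. Then (b) and (c) are clear. From
$0\le D(y\pm h_0e_i)=D(y)+\psi(\pm h_0)\mp h_0u_i$ and \eqref{eq:low} we get
$|u_i|\le(\frac54\tau+D(y))\,\theta/(2\tau)$, which proves (d).

\emph{Case $s\ge1$.} Put $h=h_{s-1}$ and $\Psi=4^s\tau$, so that
$\Psi/h=2^s\theta$. After changing the sign of the $i$th coordinate if
necessary, we may assume that the high answer occurred at $y+he_i$. Then
\[
  \psi(h)\ge\tfrac3{16}\Psi,\qquad\psi(2h)\le\tfrac{17}{16}\Psi .
\]
By convexity, $\psi(t)/t$ is nondecreasing for $t>0$. So on $[h,\frac32h]$ the
function $\psi$ is positive, increasing, and at most
$\frac34\psi(2h)\le\frac45\Psi$. Consequently, $F$ is within $\Psi$ of $f$ on
the whole segment $I=[y+he_i,\,y+\frac32he_i]$, and
$\Delta(I)\le\psi(\frac32h)\le\Psi$. That is, $I$ is $\Psi$-flat.

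Apply Lemma~\ref{lem:halve} $m=2s+6$ times. We obtain an $E$-flat subsegment
$I'$ with midpoint $y'=y+te_i$ and endpoints $y'\pm de_i$, where $E=3^{-m}\Psi$
and $d=2^{-m}h/4$. Since $(2/3)^2<1/2$ and $3^6<2^{10}$,
\begin{equation}\label{eq:Ed}
  \frac Ed=4\Big(\frac23\Big)^m2^s\theta\le\frac\theta2,\qquad
  E=\Big(\frac49\Big)^s\frac{\tau}{3^6}\ge2^{-2s-10}\tau\ge2\cdot2^{-11L}\tau .
\end{equation}
Let $\sigma=(\psi(t+d)-\psi(t-d))/(2d)$, and let $w$ be the same quotient formed
with our estimates of the two values. Then $|w-\sigma|\le E/d\le\theta/2$.

Since $t-d\ge h$, convexity gives $\sigma\ge\psi(h)/h\ge\frac3{16}2^s\theta$.
Hence $2^s\le\frac{16}3(1+|w|/\theta)$, which completes (b).

For (c), write $y'=\mu y+(1-\mu)(y+2he_i)$, where
$\mu=1-t/(2h)\in[\frac14,\frac12]$. The affine part of $D$ cancels in
\[
  \mu D(y)+(1-\mu)D(y+2he_i)-D(y')=(1-\mu)\psi(2h)-\psi(t)\le\Psi .
\]
As $D\ge0$, we get $D(y)\le4D(y')+4\Psi$, and $4\Psi=4^L\tau$.

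For (d), note that $\psi(t\pm d)-\psi(t)=\pm d\sigma+\Delta(I')/2$. Therefore
\[
  0\le D(y'\pm de_i)=D(y')+\Delta(I')/2\mp d(u_i-\sigma).
\]
If $D(y')\le2^{-11L}\tau$, then $D(y')\le E/2$ by \eqref{eq:Ed}. This gives
$|u_i-\sigma|\le E/d$, and so $|u_i-w|\le2E/d\le\theta$.

It remains to finish (a). In both cases we have used $O(L)$ comparisons so far,
with tolerances at least $2^{-2s-18}\tau\ge\tau'/16$, and $f(y')$ is known up to
$4^s\tau$. By Lemma~\ref{lem:bisect}, $O(L)$ further comparisons with tolerance
$\tau'/16$ give $f(y')$ up to $\tau'/8$.
\end{proof}

\subsection{Determining all coefficients}

We call an application of Lemma~\ref{lem:round} a \emph{round}, and $L$ its
\emph{length}. By (c), a long round can enlarge gaps so much that (d) no longer
applies to the rounds just before it. Algorithm~\ref{alg:subgrad} discards those
rounds and treats their coordinates again. A round that has not been discarded
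is \emph{live}.

\begin{algorithm}[ht]
\DontPrintSemicolon
$k\gets0$, $y_0\gets0$, $T_0\gets0$, $\tau_0\gets\theta^3/12$\;
estimate $f(0)$ up to $\tau_0/8$ by Lemma~\ref{lem:bisect}\;
\While{some coordinate $i$ has no live round}{
  round $k$: apply Lemma~\ref{lem:round} to $(y_k,\tau_k,i)$ and obtain
  $(L_k,y_{k+1},w_k)$\;
  discard every live round $j<k$ with $T_k-T_j\le L_k/2$\;
  $v_i\gets w_k$, $T_{k+1}\gets T_k+L_k$, $\tau_{k+1}\gets2^{-18L_k}\tau_k$,
  $k\gets k+1$\;
}
\Return{$y_k$ and $v$}
\caption{Approximate subgradient from comparisons}\label{alg:subgrad}
\end{algorithm}

\begin{prop}\label{prop:subgrad}
Algorithm~\ref{alg:subgrad} returns a point $y$ and a vector $v$ such that
\[
  \|u-v\|_\infty\le\theta\quad\text{for every }u\in\partial f(y).
\]
The point $y$ and all queried points have $1$-norm at most $\theta$. The
algorithm uses $O(N)$ comparisons, with tolerances at least $2^{-O(N)}$, where
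\begin{equation}\label{eq:N}
  N=\log_2\frac2\theta+\sum_{i=1}^n\log_2\Big(2+\frac{|v_i|}\theta\Big).
\end{equation}
\end{prop}

\begin{proof}
We first show that at most half of the work is ever discarded. Since
$T_k-T_j=L_j+\dots+L_{k-1}$, the rounds discarded by round $k$ have total length
at most $L_k/2$. Hence, after $k$ rounds, the live rounds have total length at
least $T_k/2$. They belong to distinct coordinates, so
$k\le T_k\le2n(4+\log_2(1/\theta))$ by Lemma~\ref{lem:round}(b). Thus the
algorithm stops, say after $K$ rounds. At that moment each coordinate $i$ has
exactly one live round, whose output is $v_i$. The second bound in (b) now gives
\[
  T_K\le2\sum_{i=1}^n\big(4+\log_2(1+|v_i|/\theta)\big)=O(N).
\]
The initial estimate costs $O(\log(2/\theta))$ comparisons, and the rounds cost
$O(T_K)$. All tolerances are at least $\tau_K/16=2^{-18T_K}\theta^3/192$. By
(a), all points have $1$-norm at most
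$\sum_k11\tau_k/\theta^2\le12\tau_0/\theta^2=\theta$.

Now let $u\in\partial f(y_K)$, and let $D$ be the gap of the minorant
$f(y_K)+u^T(x-y_K)$, so that $D(y_K)=0$. Fix a coordinate $i$ and let $j$ be its
live round. Applying (c) to all later rounds, discarded or not, gives
\[
  D(y_{j+1})\le\sum_{k=j+1}^{K-1}4^{k-j-1}\,4^{L_k}\tau_k .
\]
For such a $k$ put $A=T_k-T_j$. Then $\tau_k=2^{-18A}\tau_j$, $A\ge k-j$ and
$A\ge L_j$. Moreover, $L_k<2A$ because round $k$ did not discard round $j$.
Therefore
\[
  4^{k-j-1}\,4^{L_k}\tau_k\le2^{2A+4A-18A}\tau_j=2^{-12A}\tau_j
  \le2^{-(k-j)}\,2^{-11L_j}\tau_j .
\]
Summing over $k$ yields $D(y_{j+1})\le2^{-11L_j}\tau_j$, and (d) gives
$|u_i-v_i|\le\theta$.
\end{proof}

\section{The gauge function}\label{sec:gauge}

\subsection{Separation by feasibility tests}

For $t>0$ we have $\varphi(z)\le t$ exactly when $z/t\in C$. So one test
implements one comparison for the gauge, whatever the functions $g_j$ are.

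\begin{thm}\label{thm:cut}
Let $C$ be closed and convex with $B\subseteq C\subseteq\kappa B$, let
$\xlp\ne0$ and $0<\eps\le\frac12$, and put $\theta=\eps/(4\kappa\|\one\|_*)$.
There is a deterministic algorithm that accesses $C$ only through tests and
returns a vector $v$ with the following properties.
\begin{enumerate}
\item[(i)] There is a point $z$ within distance $\theta$ of $\xlp/\|\xlp\|$ such
that $\|u-v\|_\infty\le\theta$ for all $u\in\partial\varphi(z)$.
\item[(ii)] The vector $\alpha=v/(1+\eps/4)$ is an $\eps$-supporting cut at
$\xlp$.
\item[(iii)] The algorithm uses $O(N)$ tests, with tolerances at least
$2^{-O(N)}$, where $N$ is given by \eqref{eq:N}. Moreover,
$N=O(n\log(\kappa/\eps))$.
\end{enumerate}
\end{thm}

\begin{proof}
By homogeneity we may assume $\|\xlp\|=1$. By \eqref{eq:sandwich},
Proposition~\ref{prop:subgrad} applies to $f(x)=\varphi(\xlp+x)$. At all queried
points $0\le f(x)\le2$. So a comparison of $f(x)$ with $t$ can be answered high
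if $t\le0$ and low if $t\ge2$. Otherwise, if its tolerance is $\zeta$, it is
answered by a test of $(\xlp+x)/t$ with tolerance $\zeta/2$. This proves (i),
with $z=\xlp+y$, and the first part of (iii).

Let $u\in\partial\varphi(z)$ and $\eta=\eps/(4\kappa)$. Then
$\|u-v\|_*\le\theta\|\one\|_*=\eta$ and $\theta\le\eta$. For every $x$,
\[
  v^Tx\le u^Tx+\eta\|x\|\le(1+\kappa\eta)\varphi(x)=(1+\eps/4)\varphi(x),
\]
so $\alpha^Tx\le1$ is valid. Next,
$u^T\xlp=\varphi(z)-u^T(z-\xlp)\ge\varphi(\xlp)-2\theta$. Since
$\varphi(\xlp)\ge1/\kappa$, we obtain
\[
  v^T\xlp\ge\varphi(\xlp)-3\eta\ge(1-3\eps/4)\varphi(\xlp)
  \ge(1-\eps)(1+\eps/4)\varphi(\xlp).
\]
This proves (ii).

Finally, H\"older's inequality gives
$\|u\|_1\le\|\one\|\,\|u\|_*\le n/\|\one\|_*=n\theta/\eta$. Hence
$\|v\|_1\le n\theta(1+1/\eta)$. By concavity of the logarithm and
$\|\one\|_*\le n$,
\[
  N\le\log_2(2n/\eta)+n\log_2(3+1/\eta)=O(n\log(\kappa/\eps)).\qedhere
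\]
\end{proof}

The cut either separates $\xlp$ from $C$ or shows that
$\varphi(\xlp)\le1/(1-\eps)$. By (i), $v$ is a rounded version of an exact
supporting cut on a nearby ray. In Example~\ref{ex:fail}, with $q=\infty$, the
gauge equals $x_2$ near $(1,1)$, so $v$ approximates the facet $x_2\le1$.

The quantity $N$ can be much smaller than its worst-case bound.

\begin{example}[Sparse constraints]
Suppose that $B\subseteq C\subseteq\kappa B$ and that each $g_j$ depends on at
most $m$ variables, which need not be known. Let $C_j$ be the set of points that
agree with some point of $C$ in the variables of $g_j$. It is closed and convex,
and $C\subseteq C_j\subseteq\{x\st g_j(x)\le0\}$. Hence
$\varphi=\max_j\varphi_{C_j}$, and at every point $\varphi$ has a subgradient
with at most $m$ nonzero entries. By (i), all but $m$ entries of $v$ satisfy
$|v_i|\le\theta$. So a cut costs $O(n+m\log(n\kappa/\eps))$ tests.
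\end{example}

\begin{example}[Warm starts]
Let $v^0\in[-1,1]^n$ be a guess for $v$, for instance from an earlier iteration.
Apply Proposition~\ref{prop:subgrad} with $\theta/2$ to
$f(x)=\frac12(\varphi(\xlp+x)-(v^0)^Tx)$, where $\|\xlp\|=1$. If it returns
$v'$, put $v=v^0+2v'$. Then (i) and (ii) hold as before, and $|v_i|$ is replaced
by $|v_i-v_i^0|$ in \eqref{eq:N}.
\end{example}

\subsection{The case of an unbounded set or an unknown inner ball}
\label{sec:normal}

If we only know that $0$ is an interior point of $C$, we halve a number $t>0$
until all $2n$ points $\pm te_i$ satisfy \eqref{eq:rep}. Then $C$ contains their
convex hull, and hence the ball $(t/n)B$. After rescaling, $B\subseteq C$. The
rescaled set $X$ is still compact, which is all that we use below. Next we
choose $\kappa\ge1$ with $X\subseteq\kappa B$ and replace $C$ by
$C\cap\kappa B$. This does not change \eqref{eq:micp}.

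\section{Convergence proofs}\label{sec:conv}

Let $C'$ be a closed convex set with $0$ in its interior. We recall the KCP with
tolerance $\eps$ for
\begin{equation}\label{eq:kcp}
  \min\{c^Tx\st x\in X,\ \varphi_{C'}(x)\le1\}.
\end{equation}
In iteration $k$ it computes a minimizer $x^k$ over $X$ and the earlier cuts. It
stops if there is none, or if $\varphi_{C'}(x^k)\le1+\eps$. Otherwise it chooses
$\beta\in\partial\varphi_{C'}(x^k)$ and adds the linearized constraint, which by
homogeneity reads $\beta^Tx\le1$.

Approximate cuts need not be subgradients of one common gauge, because a later
cut can be more violated at $x^k$ than the cut computed there. To prevent this,
we weaken later cuts slightly. For $0<\eps\le\frac12$ define
\[
  \lambda_k=\frac{1+\eps/k}{1+\eps},\qquad
  \eps_k=1-\frac{\lambda_{k+1}}{\lambda_k}=\frac{\eps}{(k+1)(k+\eps)} .
\]
The numbers $\lambda_k$ decrease from $1$ to $1/(1+\eps)$.

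\begin{algorithm}[ht]
\DontPrintSemicolon
$P\gets X$\;
\For{$k=1,2,\dots$}{
  \lIf{$P=\emptyset$}{\Return{``infeasible''}}
  $x^k\gets$ a minimizer of $c^Tx$ over $P$\;
  $\alpha^k\gets$ an $\eps_k$-supporting cut at $x^k$ from
  Theorem~\ref{thm:cut}, or $0$ if $x^k=0$\;
  $\beta^k\gets\lambda_k\alpha^k$\;
  \lIf{$(\beta^k)^Tx^k\le1+\eps$}{\Return{$x^k$}}
  $P\gets P\cap\{x\st(\beta^k)^Tx\le1\}$\;
}
\caption{Supporting hyperplane algorithm for arbitrary representations}
\label{alg:esh}
\end{algorithm}

We can now state the equivalence.

\begin{thm}\label{thm:main}
Let $C$ be a closed convex set with $B\subseteq C\subseteq\kappa B$, represented
as in \eqref{eq:rep} by arbitrary functions, and let $0<\eps\le\frac12$.
Algorithm~\ref{alg:esh} stops after finitely many iterations, and iteration $k$
uses $O(n\log(k\kappa/\eps))$ tests. There is a closed convex set $C'$ with
\[
  C\subseteq C'\subseteq(1+\eps)C
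\]
such that the KCP with tolerance $\eps$ for \eqref{eq:kcp} can generate the same
iterates and the same cuts, and then stops in the same iteration. The algorithm
either reports correctly that \eqref{eq:micp} is infeasible, or returns a point
of $X\cap(1+\eps)^2C$ whose objective value is at most the optimal value of
\eqref{eq:micp}.
\end{thm}

\begin{proof}
The number of tests follows from Theorem~\ref{thm:cut}. By the choice of
$\eps_k$,
\begin{equation}\label{eq:beta}
  (\beta^k)^Tx\le\lambda_k\varphi(x)\ \text{ for all }x,\qquad
  (\beta^k)^Tx^k\ge\lambda_{k+1}\varphi(x^k)\ge\frac{\varphi(x^k)}{1+\eps}.
\end{equation}
In particular, all cuts are valid for $C$, so $P$ always contains $C\cap X$. For
two iterates $x^j$ and $x^k$ with $j<k$ we have
\[
  \eps<(\beta^j)^T(x^j-x^k)\le\|x^j-x^k\| .
\]
Since $X$ is compact, the algorithm stops, say in iteration $K$. Define
\[
  C'=(1+\eps)C\cap\{x\st(\beta^j)^Tx\le1\text{ for all }j<K\}.
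\]
Then $C\subseteq C'\subseteq(1+\eps)C$ and
\begin{equation}\label{eq:newgauge}
  \varphi_{C'}(x)=\max\Big\{\frac{\varphi(x)}{1+\eps},\
  \max_{j<K}(\beta^j)^Tx\Big\}.
\end{equation}

Let $k<K$. We claim that at $x=x^k$ the maximum in \eqref{eq:newgauge} is
attained by $j=k$. The first term is at most $(\beta^k)^Tx^k$ by
\eqref{eq:beta}. For $j<k$ we have $(\beta^j)^Tx^k\le1<(\beta^k)^Tx^k$. For
$j>k$, \eqref{eq:beta} gives
\[
  (\beta^j)^Tx^k\le\lambda_j\varphi(x^k)\le\lambda_{k+1}\varphi(x^k)
  \le(\beta^k)^Tx^k .
\]
This proves the claim. Hence $\varphi_{C'}(x^k)=(\beta^k)^Tx^k>1+\eps$ and
$\beta^k\in\partial\varphi_{C'}(x^k)$. So the KCP does not stop at $x^k$ and can
add the same cut.

If $P=\emptyset$ in iteration $K$, both algorithms stop and $C\cap X=\emptyset$.
Otherwise $x^K$ satisfies all earlier cuts, and \eqref{eq:beta} gives
$\varphi(x^K)/(1+\eps)\le(\beta^K)^Tx^K\le1+\eps$. Thus
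$\varphi_{C'}(x^K)\le1+\eps$, so the KCP stops too, and $x^K\in(1+\eps)^2C$.
Finally, $x^K$ minimizes $c^Tx$ over a superset of $C\cap X$.
\end{proof}

To converge to the original problem, we let the accuracy increase instead.

\begin{corollary}\label{cor:conv}
Run Algorithm~\ref{alg:esh} with $\lambda_k=1$, with any sequence
$\eps_k\in(0,\frac12]$ tending to $0$, and without the step that returns $x^k$.
If \eqref{eq:micp} is infeasible, this is detected after finitely many
iterations. Otherwise, every accumulation point of $(x^k)$ is an optimal
solution of \eqref{eq:micp}.
\end{corollary}

\begin{proof}
The cuts are valid, so the algorithm stops only if \eqref{eq:micp} is
infeasible. Suppose that it does not stop. For $j<k$,
\[
  (1-\eps_j)\varphi(x^j)\le(\alpha^j)^Tx^j\le1+\|x^j-x^k\| .
\]
Let $j$ and $k$ be consecutive indices of a subsequence that converges to a
point $x^*\in X$; such a subsequence exists by compactness. In the limit,
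$\varphi(x^*)\le1$. So \eqref{eq:micp} is feasible, and $x^*$ is optimal because
every $c^Tx^k$ is a lower bound on the optimal value.
\end{proof}

\section{A lower bound for the number of tests}\label{sec:lower}

We now show that Theorem~\ref{thm:cut} is optimal. In the worst case,
derivatives do not help either, even if they satisfy \eqref{eq:nondeg}.

\begin{thm}\label{thm:lower}
Let $n\ge3$, $\kappa\ge6$, $0<\eps\le\frac1{50}$ and $\xlp=\kappa e_1$. Consider
a possibly randomized algorithm that makes at most $M$ exact tests. Suppose
that, for every closed convex $C$ with $B\subseteq C\subseteq\kappa B$, it
returns an $\eps$-supporting cut at $\xlp$ with probability at least $\frac12$.
Then
\[
  M\ge(n-2)\log_2\frac{\kappa}{64\eps}-1=\Omega(n\log(\kappa/\eps)).
\]
The same holds if $C=\{x\in\kappa B\st g(x)\le0\}$ for an infinitely
differentiable quasi-convex function $g$ with $\nabla g\ne0$ on $\{g=0\}$, and
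each query returns the value and all derivatives of $g$ at the queried point.
\end{thm}

\begin{proof}
The idea is to hide one half-space, whose normal is almost determined by any
correct answer. Write vectors as $a=(a_1,a_2,a')$ with $a'\in\RR^{n-2}$. Choose
$a$ uniformly from the set given by
\[
  2/\kappa\le a_1\le3/\kappa,\qquad\tfrac18\le a_2\le\tfrac14,\qquad
  \|a'\|_*\le\tfrac14,
\]
and let $C_a=\{x\in\kappa B\st a^Tx\le1\}$. Since $\|a\|_*\le1$, we have
$B\subseteq C_a\subseteq\kappa B$. The gauge of $C_a$ at $\xlp$ equals
$\kappa a_1$.

Let $\alpha$ be an $\eps$-supporting cut for $C_a$ at $\xlp$. The polar of an
intersection of closed convex sets containing $0$ is the closed convex hull of
their polars \cite[Corollary~16.5.2]{Rockafellar70}. Hence
$\alpha=(1-\mu)a+\mu b$ with $0\le\mu\le1$ and $\|b\|_*\le1/\kappa$. As
$b_1\le a_1/2$, we get $(1-\eps)a_1\le\alpha_1\le(1-\mu/2)a_1$, so
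$\mu\le2\eps$. It follows that $\alpha_2\ge(1-\mu)/8-\mu/6\ge1/16$ and
\[
  \|\alpha_2a'-a_2\alpha'\|_*=\mu\|b_2a'-a_2b'\|_*\le\frac{\mu}{2\kappa}
  \le\frac\eps\kappa .
\]
So $a'$ lies in the ball of radius $16\eps/\kappa$ around $a_2\alpha'/\alpha_2$.
Conditioning on $(a_1,a_2)$ and comparing volumes, we see that a fixed vector
$\alpha$ is a correct answer with probability at most $(64\eps/\kappa)^{n-2}$.

Once its random choices are fixed, an algorithm that receives at most $M$ binary
answers has at most $2^M$ possible outputs. Its success probability for random
$a$ is therefore at most
\begin{equation}\label{eq:success}
  2^M(64\eps/\kappa)^{n-2}.
\end{equation}
This proves the first statement, since $\kappa/\eps\ge300$.

For the second, let $\chi\colon\RR\to\RR$ be infinitely differentiable and
nondecreasing, with $\chi(0)=0$, $\chi'(0)>0$, and
$\chi(t)=\operatorname{sign}t$ for $|t|\ge1$. For $\rho>0$, the function
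$g(x)=\chi((a^Tx-1)/\rho)$ represents $C_a$ and has the required properties.
Consider the idealized run in which a query $x$ receives the value $1$ if
$a^Tx>1$ and $-1$ otherwise, with all derivatives zero. These answers are
binary, so \eqref{eq:success} bounds the success probability of this run. For
fixed random choices, only finitely many points can be queried in it, and for
almost every $a$ none of them satisfies $a^Tx=1$. For such $a$, the true run
equals the idealized one as soon as $\rho$ is small enough. Letting $\rho\to0$,
dominated convergence shows that \eqref{eq:success} is at least $\frac12$.
\end{proof}

\begin{remark}
For $\eps=0$, a fixed vector is correct with probability zero. An algorithm with
binary answers and fixed random choices has only countably many outputs, so no
algorithm that stops after finitely many tests can always return an exactly
supporting cut. This does not contradict \cite{SSG19}, where the boundary point
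is assumed to be found exactly.
\end{remark}

\section{Concluding remarks}\label{sec:concl}

The link between the supporting hyperplane algorithm and Kelley's algorithm does
not depend on the functions that describe the feasible region. Convexity of the
region, an interior point and a feasibility test suffice, if we accept an
arbitrarily small perturbation of the region. In this setting one cut costs
$\Theta(n\log(\kappa/\eps))$ tests, and randomization saves at most a constant
factor. Our results concern the number of tests. We have not tried to reduce the
accuracy that they require, and we make no claim about performance in
floating-point arithmetic.

\end{document}
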